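\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,total={6.6in,8.8in}]{geometry}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Op}{O_\prec}
\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bC{\mathbf C}\def\bD{\mathbf D}\def\bE{\mathbf E}
\def\bF{\mathbf F}\def\bG{\mathbf G}\def\bI{\mathbf I}\def\bJ{\mathbf J}\def\bM{\mathbf M}
\def\bP{\mathbf P}\def\bQ{\mathbf Q}\def\bR{\mathbf R}\def\bU{\mathbf U}\def\bV{\mathbf V}
\def\bW{\mathbf W}\def\bX{\mathbf X}\def\bY{\mathbf Y}\def\bZ{\mathbf Z}
\def\ba{\mathbf a}\def\bb{\mathbf b}\def\bc{\mathbf c}\def\bd{\mathbf d}\def\be{\mathbf e}
\def\bg{\mathbf g}\def\bh{\mathbf h}\def\bmm{\mathbf m}\def\bq{\mathbf q}\def\br{\mathbf r}
\def\bt{\mathbf t}\def\bu{\mathbf u}\def\bv{\mathbf v}\def\bw{\mathbf w}\def\bx{\mathbf x}
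\def\by{\mathbf y}\def\bz{\mathbf z}
\def\Ga{\bm\Gamma}\def\ga{\bm\gamma}\def\Si{\bm\Sigma}\def\io{\bm\iota}\def\ep{\bm\varepsilon}
\def\cK{\mathcal K}\def\cT{\mathcal T}\def\cS{\mathcal S}\def\cF{\mathcal F}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\large\bf A Corrected KOO Approach for Variable Selection\\
in Large-dimensional Regression with General Errors
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip
\begin{center}
\begin{minipage}{0.85\textwidth}\footnotesize
Knock-one-out (KOO) statistics select predictors in multivariate regression when the numbers of responses and predictors are proportional to the sample size $n$. Their theory assumes that the whitened error matrix has i.i.d.\ entries. We show that the method can fail completely without this assumption: under i.i.d.\ elliptical errors, the only true predictor can have the smallest KOO statistic. We then correct the statistics by solving one convex problem that has no tuning parameter. The corrected statistics give strongly consistent selection, down to the optimal signal order $n^{-1/2+o(1)}$, for independent errors whose laws may all differ and are restricted only through their one-dimensional projections. For arbitrary mixtures of centered laws with a Poincar\'e inequality, we prove a joint Gaussian approximation for all the statistics near the selection boundary. It yields an explicit threshold that controls the familywise error. For homogeneous errors the correction is asymptotically negligible, and our results justify the bootstrap threshold of Bai, Choi, Fujikoshi and Hu. Our identifiability condition on the design cannot be dropped for any selection method.
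\end{minipage}
\end{center}

\section{Introduction}

Multivariate linear regression relates many responses to a common set of predictors through
\begin{equation}\label{model}
\bY=\bX\bm\Theta+\bE\Si^{1/2}.
\end{equation}
Here $\bY$ is $n\times p$, the design $\bX=(\bx_1,\dots,\bx_k)$ is non-random, $\bm\Theta=(\bm\theta_1,\dots,\bm\theta_k)'$, $\bE=(\ep_1,\dots,\ep_n)'$, and $\Si$ is an unknown positive definite matrix. The aim of variable selection is to find $\mathbf j_*=\{j:\bm\theta_j\ne\mathbf 0\}$. We work in the regime where $c_n=p/n\to c>0$, $\alpha_n=k/n\to\alpha$ and $\alpha+c<1$. Nothing is assumed about the size of $\mathbf j_*$ or the structure of $\Si$.

The KOO statistic $\cK_j$ compares the full model with the model that omits $\bx_j$, so that $k$ comparisons replace a search over $2^k$ subsets. The idea goes back to \cite{NBK}. Consistency in high dimensions was studied under normality in \cite{OY,SF}. Bai, Choi, Fujikoshi and Hu \cite{BCFH} treated a matrix $\bE$ with i.i.d.\ entries and finite fourth moments. They showed that all spurious statistics gather at the point $c_n/(1-\alpha_n-c_n)$, and proved a central limit theorem for any fixed number of them. To obtain a threshold that is robust to the error distribution, they proposed to bootstrap the largest spurious statistic. An explicit threshold was later given in \cite{SYF}.

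All these rules compare every $\cK_j$ with one common threshold. This is natural when the entries of $\bE$ are i.i.d., because all error vectors then have nearly the same Mahalanobis length. It is no longer so when some observations are noisier than others, when the sample mixes populations with different covariances, or when the errors are elliptical. We show that the spurious statistics can then have different limits, so that no common threshold works. The question of this paper is whether scalable, $\Si$-free and calibrated selection is still possible for such errors, throughout the range $\alpha+c<1$.

Three lines of work are related. For one-sample Hotelling statistics with i.i.d.\ entries, see \cite{PZ} and the sharp tail conditions in \cite{LPZ}. In random matrix theory, the sensitivity of inverse covariance matrices to ellipticity was shown in \cite{EK}, and deterministic equivalents and local laws without independent entries were obtained in \cite{LC,FMPW,MM} under concentration of Lipschitz functions or of quadratic forms. In robust inference, the test of \cite{CQ} allows unequal covariances but uses the Euclidean norm, so its power depends on $\Si$. For a single response, heteroskedasticity with many predictors is handled in \cite{CJN,KSS,AS}. Those methods remove the bias of a quadratic form with non-random coefficients. In a KOO statistic the coefficients contain the inverse of a $p\times p$ residual covariance matrix, and the bias depends nonlinearly on $n$ unobserved quantities. We know of no earlier correction for it.

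The contributions of this paper are the following. (1) We show that every threshold rule based on $\cK_j$ can be inconsistent, even for i.i.d.\ errors and orthogonal predictors. (2) We construct corrected statistics that are strongly consistent at the optimal signal order. They need no independent components, identical distributions, symmetry or concentration of quadratic forms. (3) For a large class of mixtures, we obtain a joint Gaussian approximation in dimension up to $k$, a variance estimator, familywise error control and the asymptotic probability of correct selection. (4) For homogeneous errors, we show that the correction loses no power and that the bootstrap of \cite{BCFH} is valid.

Section \ref{main} defines the statistics and states their properties. Section \ref{selection} gives the selection rules. The proofs are in Sections \ref{proof1} and \ref{proof2}. The Appendix contains two arguments about designs and the results that we quote.

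\section{Corrected KOO statistics}\label{main}

\subsection{Notation and preliminary}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the Hadamard product, $\bA^+$ for the Moore--Penrose inverse and $\io_i$ for the $i$th coordinate vector. We write $A\prec B$, or $A=\Op(B)$, if $|A|\le\zeta B$, where $\E\zeta^q=O(n^\epsilon)$ for all $q,\epsilon>0$, uniformly in all indices and over all models satisfying the stated conditions. This is a moment version of stochastic domination \cite{KY}. It is preserved by products, by sums and maxima of polynomially many terms, and by conditional expectations under which $B$ is fixed. By the Borel--Cantelli lemma, it implies that almost surely $|A|\le n^\epsilon B$ for large $n$, simultaneously for polynomially many indices.

Let $\bP$ be the projection onto the column space of $\bX$, let $\bQ=\bI-\bP$, and let $\bQ_j$ be the analogue of $\bQ$ with $\bx_j$ omitted. As in \cite{BCFH}, put
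\[
\ba_j=\frac{\bQ_j\bx_j}{\|\bQ_j\bx_j\|},\qquad
\cK_j=\ba_j'\bY(\bY'\bQ\bY)^{-1}\bY'\ba_j,\qquad
\delta_j=p^{-1}\bx_j'\bQ_j\bx_j\,\bm\theta_j'\Si^{-1}\bm\theta_j .
\]
Note that $\bQ\ba_j=\mathbf 0$. The correction uses the diagonal of the projection
\[
\bR=\bQ-\bQ\bY(\bY'\bQ\bY)^{-1}\bY'\bQ,
\]
which depends on neither $\bm\Theta$ nor $\Si$. For $\ga\in[0,\infty)^n$ write $\Ga=\diag(\ga)$, and let $\hat\ga$ minimize the convex function
\begin{equation}\label{f}
f(\ga)=\sum_{i=1}^n\gamma_iR_{ii}-\log\det(\bI+\bQ\Ga\bQ),\qquad \ga\in[0,\infty)^n .
\end{equation}
Set
\[
\hat\bB=(\bI+\hat\Ga\bQ)\bY(\bY'\bQ\bY)^{-1}\bY'(\bI+\bQ\hat\Ga)-\hat\Ga-\hat\Ga\bQ\hat\Ga .
\]
The \emph{corrected KOO statistic} and its variance estimator are
\begin{equation}\label{T}
\cT_j=\ba_j'\hat\bB\ba_j,\qquad
\hat\sigma_j^2=\max\bigl\{0,\ 2(\ba_j\circ\ba_j)'(\bQ\circ\bQ)^{-1}(\bQ\hat\bB\ba_j\circ\bQ\hat\bB\ba_j)\bigr\}.
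\end{equation}
Both are unchanged by nonsingular linear transformations of the responses and by changes in $\bm\theta_i$, $i\ne j$. Once \eqref{f} is solved, all of them are computed in $O(n^3)$ operations.

The idea is as follows. Each observation has an unobserved leave-one-out Mahalanobis length $\gamma_i$. A spurious $\cK_j$ behaves roughly like $\ba_j'(\Ga^{-1}+\bQ)^{-1}\ba_j$, which in general depends on $j$. The same lengths govern $\bR$, which behaves like $(\bQ+\bQ\Ga\bQ)^+$. The stationarity equations of \eqref{f} match the diagonals of these two matrices, and so recover $\ga$. If $\hat\Ga=\gamma\bI$, then $\cT_j=\cK_j-\gamma$. Finally, $\hat\sigma_j^2$ applies the Hadamard variance estimator of \cite{HRK,CJN} to the artificial response $\hat\bB\ba_j$.

\subsection{Asymptotic properties of the statistics}
Let $L_n=n^{o(1)}$, $L_n\ge1$, be a given sequence. We use the following conditions.
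\begin{itemize}
\item[(C1)] $c_n\to c\in(0,1)$, $\alpha_n\to\alpha\in[0,1)$ and $\alpha+c<1$.
\item[(C2)] $\bX$ has rank $k$, and $\lambda_{\min}(\bQ\circ\bQ)\ge L_n^{-1}$.
\item[(C3)] The vectors $\ep_i$ are independent with mean zero. For every unit vector $\bv$, the variable $\bv'\ep_i$ has a density bounded by $L_n$, and $\E|\bv'\ep_i|^q\le C_qL_n^q$ for every $q\ge2$.
\item[(C4)] $\max_j\|\ba_j\|_\infty\le L_nn^{-1/2}$.
\item[(C5)] The law of each $\ep_i$ is a mixture of mean-zero laws. Each component satisfies the density bound in (C3) and the Poincar\'e inequality $\operatorname{Var}\phi\le L_n\E\|\nabla\phi\|^2$ for smooth $\phi$.
\end{itemize}
Under (C5), we regard $\ep_i$ as generated by first drawing the \emph{label} of a component, independently for each $i$.

Our first theorem shows that a correction is needed.

\begin{thm}\label{fail}
Let $0<c<5/6$, and let the $\ep_i$ be i.i.d.\ from $\frac12N_p(\mathbf 0,\bI)+\frac12N_p(\mathbf 0,4\bI)$. For $n$ divisible by $6$, there are designs with orthonormal columns such that {\rm(C1)--(C5)} hold, and there is a constant $\delta>0$, such that if $\mathbf j_*=\{1\}$ and $\delta_1=\delta$, then
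\[
\P\Bigl(\cK_1<\min_{j\ge2}\cK_j\Bigr)\to1 .
\]
\end{thm}

Thus any threshold that retains the true variable also retains every spurious one. This covers the AIC, BIC, $C_p$ and bootstrap thresholds. The corrected statistics instead estimate
\[
\cS_j=\bx_j'\bQ_j\bx_j\,\bm\theta_j'(\bY'\bQ\bY)^{-1}\bm\theta_j ,
\]
which vanishes exactly when $j$ is spurious.

\begin{thm}\label{limit}
Under {\rm(C1)--(C3)}, for large $n$ the minimizer $\hat\ga$ almost surely exists and is unique. Uniformly in $j$ and $\bm\Theta$,
\[
\cT_j-\cS_j\prec\|\ba_j\|_\infty\bigl(1+\sqrt{\delta_j}\bigr),\qquad \delta_j\prec\cS_j\prec\delta_j .
\]
\end{thm}

The next theorem describes the joint fluctuations. The set $\mathbf j_0=\{j:\delta_j\le n^{-1/4}\}$ contains all spurious variables and all true variables that are hard to detect.

\begin{thm}\label{clt}
Assume {\rm(C1)--(C5)} and condition on the labels. Let $\mu_j=\E\cS_j$. There is a covariance matrix $\bm\Omega$, given in \eqref{Omega}, with $\sigma_j^2:=\Omega_{jj}=n^{-1+o(1)}$, such that for $(N_1,\dots,N_k)'\sim N_k(\bm\mu,\bm\Omega)$,
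\[
\sup_{A}\bigl|\P\{(\cT_j)_{j\in\mathbf j_0}\in A\}-\P\{(N_j)_{j\in\mathbf j_0}\in A\}\bigr|\le n^{-1/8+o(1)},
\]
where $A$ ranges over all rectangles. Moreover, for all $j$,
\begin{equation}\label{varest}
\hat\sigma_j^2-\sigma_j^2\prec n^{-1}\bigl(n^{-1/2}+\sqrt{\delta_j}+\delta_j\bigr).
\end{equation}
The bounds are uniform in the labels.
\end{thm}

When the correction is not needed, its effect is of smaller order than the fluctuations.

\begin{thm}\label{homog}
Assume {\rm(C1)--(C5)}, where each mixture has a single component, with covariance $\bI$. Then
\begin{gather*}
\cT_j-\Bigl(\cK_j-\frac{c_n}{1-\alpha_n-c_n}\Bigr)\prec\frac1n+\sqrt{\frac{\delta_j}{n}},\\
n\Omega_{jm}=\frac{2c_n(1-\alpha_n)}{(1-\alpha_n-c_n)^3}(\ba_j'\ba_m)^2+\Op(n^{-1/2}).
\end{gather*}
Let $K_\nu$ be the $(1-\nu)$-quantile of $\max_j\cK_j$ when $\bm\Theta=\mathbf O$ and the errors are standard normal. Then $\P(\max_{j\notin\mathbf j_*}\cK_j>K_\nu)\le\nu+n^{-1/8+o(1)}$, and this probability tends to $\nu$ if $\mathbf j_*$ is empty.
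\end{thm}

The number $K_\nu$ is the threshold that Algorithm 1 of \cite{BCFH} simulates with normal draws.

\subsection{Some remarks on the theorems}

\begin{remark}
Condition (C3) allows any dependence among the coordinates of $\ep_i$. Each observation may have its own covariance matrix, within a factor $n^{o(1)}$ of $\Si$. By \cite{Kl}, an isotropic log-concave law on $\R^p$ has Poincar\'e constant $O(\log p)$. Hence (C5) contains all mixtures of centered log-concave laws whose covariance eigenvalues lie between $n^{-o(1)}$ and $n^{o(1)}$. On the other hand, we require densities and moments of all orders, so our conditions do not contain all the laws allowed in \cite{BCFH}.
\end{remark}

\begin{remark}
Since $\bQ\circ\bQ=\diag(1-2P_{ii})+\bP\circ\bP$, condition (C2) holds if the leverages $P_{ii}$ stay below a constant smaller than $1/2$. This is the familiar sufficient condition of \cite{CJN}. The next proposition shows that (C2) holds much more widely, and that it cannot simply be dropped.
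\end{remark}

\begin{prop}\label{design}
Assume {\rm(C1)}.

{\rm(a)} If the rows of $\bX$ are i.i.d.\ centered normal with any nonsingular covariance, then almost surely {\rm(C2)} and {\rm(C4)} hold for large $n$ with $L_n=\log n$.

{\rm(b)} Suppose that $\bQ_j\bm\Lambda\bQ_j=\ba_j\ba_j'$ for a diagonal $\bm\Lambda$ with $\|\bm\Lambda\|\le2$. Consider the models with $\Si=\bI$, independent errors $\ep_i\sim N_p(\mathbf 0,\tau_i^2\bI)$, $\tau_i^2\in[1/2,3/2]$, and $\min_{i\in\mathbf j_*}\delta_i\ge1/8$. Over these models, every selection rule has worst-case error probability at least $1/2-o(1)$. This applies to $\bX=(\bI_k,\mathbf O)'$, which is Setting II of \cite{BCFH}, and to a design satisfying {\rm(C4)} with all leverages equal to $2/3$.
\end{prop}

\section{Selection criteria based on the corrected statistics}\label{selection}

Theorem \ref{limit} immediately gives a strongly consistent rule.

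\begin{corollary}\label{cons}
Assume {\rm(C1)--(C4)}, fix $\epsilon>0$, and suppose that $\min_{j\in\mathbf j_*}\delta_j\ge n^{-1/2+2\epsilon}$. Then almost surely $\{j:\cT_j>n^{-1/2+\epsilon}\}=\mathbf j_*$ for all large $n$.
\end{corollary}

\begin{remark}
The exponent $1/2$ is optimal for every design, even for standard normal errors and known $\Si=\bI$. The argument is the usual one. Start from a model in which $j$ is spurious and all other variables are strong. Add $\sqrt\delta\,\ba_j\bw'$ to the mean of $\bY$, where $\bw$ is uniform on $\{\pm1\}^p$. Then $\delta_j=\delta$, and the chi-square divergence between the two laws of $\bY$ is $\cosh^p(\delta)-1$. It tends to zero if $\delta=o(n^{-1/2})$.
\end{remark}

For a calibrated rule we use the estimated standard errors:
\[
\hat{\mathbf j}(z)=\{j:\cT_j>z\hat\sigma_j\}.
\]
Let $\Phi$ be the standard normal distribution function and $k_*=|\mathbf j_*|$.

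\begin{thm}\label{select}
In the setting of Theorem \ref{clt}, uniformly in the labels and in $|z|\le\log n$,
\[
\P\{\hat{\mathbf j}(z)=\mathbf j_*\}=\P\bigl(\{j:N_j>z\sigma_j\}=\mathbf j_*\bigr)+o(1).
\]
Furthermore:

{\rm(a)} For fixed $\nu\in(0,1)$ and $z=\Phi^{-1}(1-\nu/k)$, the probability that $\hat{\mathbf j}(z)$ contains a spurious variable is at most $\nu+o(1)$, whatever $\bm\Theta$ is.

{\rm(b)} If $k\to\infty$ and $\min_{j\in\mathbf j_*}\mu_j/\sigma_j-\sqrt{2\log k}-\sqrt{2\log k_*}\to\infty$, then $\P\{\hat{\mathbf j}(\sqrt{2\log k})=\mathbf j_*\}\to1$.
\end{thm}

By uniformity, (a) also holds unconditionally. The rule needs no resampling, sample splitting or estimate of kurtosis.

\section{Proof of Theorem \ref{limit}}\label{proof1}

Under (C3) the Mahalanobis lengths need not concentrate. We therefore condition on discretized versions of them. Given these, each observation has little influence on the bilinear forms of interest. Conditioning destroys the centering of the errors, but we show that the resulting bias is small.

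\subsection{Basic bounds and identities}
Let the columns of $\bZ$ be an orthonormal basis of the column space of $\bX$. Put $\bU=n^{-1/2}\bE$ and $\bV=(\bZ,\bU)$, and denote the rows of these matrices by $\bz_l',\bu_l',\bv_l'$. Let $\bG=(\bV'\bV)^{-1}$, with blocks $\bG_{zz},\bG_{zu},\bG_{uz},\bG_{uu}$. Then $\bG_{uu}=(\bU'\bQ\bU)^{-1}$ and $\bR=\bI-\bV\bG\bV'$. Let $\bM=\bQ\bU\bG_{uu}$. Its $l$th row $\bmm_l'$ consists of the last $p$ coordinates of $\bG\bv_l$. A superscript $(l)$ means that observation $l$ is deleted. The Sherman--Morrison formula gives
\begin{equation}\label{SM}
1/R_{ll}=1+\bv_l'\bG^{(l)}\bv_l,\qquad \bG\bv_l=R_{ll}\bG^{(l)}\bv_l .
\end{equation}

\begin{lemma}\label{bounds}
Each of $\|\bU\|$, $\|\bG\|$, $\|\bG^{(l)}\|$ and $1/R_{ll}$ is $\Op(1)$.
\end{lemma}

\begin{proof}
By (C3), $\|\bu_l\|\prec1$ and $\|\E\bU'\bU\|\prec1$. Hence $\|\bU\|\prec1$ by Lemma \ref{moments}(c).

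Let $\bm\Pi$ project onto the orthogonal complement of the columns of $(\bX,\io_l)$. By (C2), $Q_{ll}^2\ge1/L_n$, so $\bm\Pi$ has rank $m=n-k-1$. Choose $\kappa>0$ with $m-p\ge4\kappa n$ for large $n$. By Lemma \ref{RV}, $\P(\|\bm\Pi\bU\bv\|\le2t)\le(CL_nt)^m$ for every unit $\bv$. Taking a $t^{1+\kappa}$-net of the sphere, we find that the smallest singular value satisfies, for $t\le n^{-\epsilon}$ and large $n$,
\[
\P\{s_{\min}(\bm\Pi\bU)\le t\}\le(3t^{-1-\kappa})^p(CL_nt)^m+\P(\|\bU\|>t^{-\kappa})
\le t^{\kappa n}+t^{\kappa q}\E\|\bU\|^q .
\]
As $q$ and $\epsilon$ are arbitrary, $1/s_{\min}(\bm\Pi\bU)\prec1$. Now let $\bw=\bZ^{(l)}\bx+\bU^{(l)}\bv$. Then $\|\bm\Pi\bU\bv\|\le\|\bw\|$ and $Q_{ll}^{1/2}\|\bx\|\le\|\bZ^{(l)}\bx\|\le\|\bw\|+\|\bU\|\|\bv\|$. Thus $\|\bG\|\le\|\bG^{(l)}\|\prec1$, and \eqref{SM} gives the last bound.
\end{proof}

For $\by=(\bm\xi,\bt)\in\R^n\times\R^{k+p}$, and similarly $\tilde\by$, define
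\[
\bm\beta(\by)=\bG(\bV'\bm\xi-\bt),\qquad \br(\by)=\bm\xi-\bV\bm\beta(\by),\qquad
\Psi(\tilde\by,\by)=\tilde{\bm\xi}'\br(\by)+\tilde\bt'\bm\beta(\by).
\]
The form $\Psi$ is symmetric, and $\Psi(\by,\by)=\min_{\bm\beta}\{\|\bm\xi-\bV\bm\beta\|^2+2\bt'\bm\beta\}$. Let $\bh(\by)$ be the last $p$ coordinates of $\bm\beta(\by)$. Deleting observation $l$ removes $\bv_l$ and $\xi_l$ and keeps $\bt$. Put
\[
s_l(\by)=\xi_l-\bv_l'\bm\beta^{(l)}(\by),\qquad \pi_l(\by)=\bu_l'\bh^{(l)}(\by).
\]
The normal equations give $\bm\beta-\bm\beta^{(l)}=s_l\bG\bv_l$, and therefore
\begin{equation}\label{loo}
r_l=R_{ll}s_l,\qquad \bh-\bh^{(l)}=s_l\bmm_l,\qquad
\Psi(\tilde\by,\by)-\Psi^{(l)}(\tilde\by,\by)=R_{ll}s_l(\tilde\by)s_l(\by).
\end{equation}
In particular $\sum_ls_l(\by)^2\prec\|\by\|^2$.

Given $\ga\in[0,\infty)^n$, let $\bD=\bI+\Ga$, $\bar\bR=(\bQ\bD\bQ)^+$ and
\[
\eta_l=\bz_l'\bG_{zu}^{(l)}\bu_l+\bu_l'\bG_{uu}^{(l)}\bu_l-\gamma_l,\qquad
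\be(\by)=\bU\bh(\by)-\Ga\br(\by).
\]
For $\ba\in\R^n$ let $\by_\ba=(\bD\ba,(\bZ'\ba,\mathbf 0))$. From \eqref{SM}, \eqref{loo} and the definitions,
\begin{equation}\label{key}
e_l(\by)=\pi_l(\by)+\eta_lr_l(\by),\qquad \Psi(\by_\ba,\by)=\ba'\bm\xi-\ba'\be(\by).
\end{equation}
We abbreviate $\bh(\by_\ba)$ to $\bh(\ba)$, and likewise for $\br$, $s_l$ and $\pi_l$. Solving the normal equations $\bZ'\br=\bZ'\ba$, $\bU'\br=\mathbf 0$ gives
\begin{equation}\label{hg}
\bh(\ba)=\bG_{uu}\bU'(\ba+\bQ\Ga\ba),\qquad
\bg(\ba):=\br(\ba)-\ba=\bQ\Ga\ba-\bQ\bU\bh(\ba).
\end{equation}
It follows that $\be(\by_\ba)=\bB\ba$, where
\[
\bB=(\bI+\Ga\bQ)\bU\bG_{uu}\bU'(\bI+\bQ\Ga)-\Ga-\Ga\bQ\Ga .
\]
Since $(\bI+\bQ\Ga)\bar\bR=\bQ$, we also have
\begin{equation}\label{ids}
\bQ\bB\ba=-\bQ\bD\bg(\ba),\quad \bg(\ba)=-\bar\bR\bB\ba,\quad
\bh(\bar\bR\ba)=\bM'\ba,\quad \bR-\bar\bR=-\bar\bR\bB\bar\bR .
\end{equation}

\subsection{Conditioning on the Mahalanobis lengths}
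Call $\ga\in[0,\infty)^n$ a \emph{profile} if each $\gamma_l$ is a function of $\bu_l$ that takes at most $n^2+1$ values, and
\[
\bu_l'\bG_{uu}^{(l)}\bu_l-\gamma_l\prec n^{-1/2}.
\]
A profile satisfies $\|\ga\|_\infty\prec1$, so that $\|\by_\ba\|\prec\|\ba\|$.

\begin{lemma}
A profile exists.
\end{lemma}

\begin{proof}
For $i\ne l$, replace $\bu_i$ by an independent copy, and mark the new quantities with a star. Then $\bG^{(l)}-\bG^{(l)*}=\bG^{(l)}(\bv_i^*\bv_i^{*\prime}-\bv_i\bv_i')\bG^{(l)*}$. Hence the change in $\bu_l'\bG_{uu}^{(l)}\bu_l$ is a difference of two products of linear forms in $\bu_l$. Their coefficient vectors are independent of $\bu_l$ and have norm $\Op(1)$, so the change is $\Op(n^{-1})$ by (C3). Lemma \ref{moments}(a), applied conditionally on $\bu_l$, gives $\bu_l'\bG_{uu}^{(l)}\bu_l-x_l\prec n^{-1/2}$, where $x_l=\bu_l'(\E\bG_{uu}^{(l)})\bu_l$. Take $\gamma_l=n^{-1}\lfloor n\min(x_l,n)\rfloor$. Then $|\gamma_l-x_l|\le(1+x_l^2)/n\prec n^{-1}$.
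\end{proof}

\begin{lemma}\label{iso}
Let $\ga$ be a profile, $\cF=\sigma(\ga)$ and $\bar\bU=\E(\bU\mid\cF)$. For $\cF$-measurable $\ba$ and $\by$,
\[
\ba'\be(\by)\prec\bigl(n^{-1/2}\|\ba\|+\|\bar\bU'\ba\|\bigr)\|\by\| .
\]
Moreover, $\|\bar\bU\|_F\prec1$, and $\|\bar\bU'\ba\|\prec n^{-1/2}\|\ba\|$ if $\ba$ is non-random.
\end{lemma}

\begin{proof}
If $\bw$ is a function of $\gamma_l$ and $(\bu_i)_{i\ne l}$, then
\begin{equation}\label{lin}
\bw'\bu_l\prec n^{-1/2}\|\bw\| .
\end{equation}
Indeed, (C3) gives this bound when any fixed value is substituted for $\gamma_l$ in $\bw$, and there are only polynomially many values. Consequently
\begin{equation}\label{small}
\eta_l\prec n^{-1/2},\quad \pi_l(\by)\prec n^{-1/2}\|\by\|,\quad
1/R_{ll}=1+\bz_l'\bG_{zz}^{(l)}\bz_l+\gamma_l+\Op(n^{-1/2}).
\end{equation}
The rows $\bar\bu_l=\E(\bu_l\mid\gamma_l)$ of $\bar\bU$ are independent with mean zero. By \eqref{lin}, $\|\bar\bu_l\|^2=\E(\bar\bu_l'\bu_l\mid\cF)\prec n^{-1/2}\|\bar\bu_l\|$. Thus $\|\bar\bu_l\|\prec n^{-1/2}$ and $\|\bar\bU\|_F\prec1$. For non-random $\ba$ we have $\E\|\bar\bU'\ba\|^2\prec\|\ba\|^2/n$, and Lemma \ref{moments}(a) applied to $\|\bar\bU'\ba\|$ proves the last assertion.

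Given $\cF$, the rows $\bu_l$ are independent. Replace $\bu_l$ by a conditionally independent copy, which preserves the joint law of $(\ga,\bU)$. For $\|\by\|\le1$, \eqref{small} shows that $R_{ll}$ and $s_l(\by)$ change by $\Op(n^{-1/2})$. By \eqref{loo}, $\Psi(\by,\by)$ changes by $\Op(n^{-1/2}|s_l|+n^{-1})$. The squares of these changes sum to $\Op(n^{-1})$. Lemma \ref{moments}(a), applied conditionally on $\cF$, together with polarization and \eqref{key}, gives
\[
\ba'\be(\by)-\E\{\ba'\be(\by)\mid\cF\}\prec n^{-1/2}\|\ba\|\|\by\| .
\]
By conditional independence, $\E(\pi_l\mid\cF)=\E(\bar\bu_l'\bh^{(l)}\mid\cF)$. Hence, by \eqref{loo} and \eqref{key},
\[
\E\{\ba'\be(\by)\mid\cF\}=\E\Bigl\{\ba'\bar\bU\bh+\sum_la_l(\eta_lr_l-s_l\bar\bu_l'\bmm_l)\Bigm|\cF\Bigr\}.
\]
The first term is $\Op(\|\bar\bU'\ba\|\|\by\|)$. The sum is $\Op(n^{-1/2}\|\ba\|\|\by\|)$ by the Cauchy--Schwarz inequality.
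\end{proof}

We record two consequences. For $\bv\in\R^p$ and $\by=(\mathbf 0,(\mathbf 0,\bv))$, the symmetry of $\Psi$ and \eqref{key} give $\bv'\bh(\ba)=-\ba'\be(\by)$. So for non-random vectors of norm at most one,
\begin{equation}\label{iso2}
\bc'\bB\ba\prec n^{-1/2},\qquad \bv'\bh(\ba)\prec n^{-1/2}.
\end{equation}
Next, let $\bm\rho_i=\bar\bR\io_i$ and $\chi_i=R_{ii}-\bar R_{ii}=-\bm\rho_i'\bB\bm\rho_i$. Lemma \ref{iso} gives $\chi_i\prec n^{-1/2}+\|\bar\bU'\bm\rho_i\|$. Since $\|\bar\bR\|\le1$,
\begin{equation}\label{chi}
\|\bm\chi\|\prec1+\|\bar\bU\|_F\prec1 .
\end{equation}

\subsection{The convex problem and completion of the proof}

\begin{lemma}\label{stable}
The minimizer $\hat\ga$ exists and is unique if all $R_{ii}>0$. For any random $\tilde\ga\in[0,\infty)^n$ with $\|\tilde\ga\|_\infty\prec1$, we have $\|\hat\ga-\tilde\ga\|\prec\|\nabla f(\tilde\ga)\|$.
\end{lemma}

\begin{proof}
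The log-determinant in \eqref{f} is at most $n\log(1+\|\ga\|_\infty)$, so $f$ is coercive. At a general point $\ga$ we have $\partial_if=R_{ii}-\bar R_{ii}$. By Schur's product theorem and (C2),
\begin{equation}\label{hess}
\nabla^2f=\bar\bR\circ\bar\bR\succeq(1+\|\ga\|_\infty)^{-2}\,\bQ\circ\bQ\succeq L_n^{-1}(1+\|\ga\|_\infty)^{-2}\bI .
\end{equation}
This gives uniqueness. Since $\bD^{1/2}\bar\bR\bD^{1/2}$ is a projection, $\bar R_{ii}\le1/(1+\gamma_i)$. If $\hat\gamma_i>0$, then $\partial_if(\hat\ga)=0$, and so $1+\hat\gamma_i\le1/R_{ii}$. Hence $\|\hat\ga\|_\infty\prec1$. Optimality gives $\nabla f(\hat\ga)'(\tilde\ga-\hat\ga)\ge0$. Using \eqref{hess} on the segment joining the two points,
\[
\|\tilde\ga-\hat\ga\|^2\prec\{\nabla f(\tilde\ga)-\nabla f(\hat\ga)\}'(\tilde\ga-\hat\ga)\le\|\nabla f(\tilde\ga)\|\,\|\tilde\ga-\hat\ga\| .\qedhere
\]
\end{proof}

For a profile $\ga$ we have $\nabla f(\ga)=\bm\chi$, so \eqref{chi} yields $\|\hat\ga-\ga\|\prec1$. Fix $j$ and write
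\[
\ba=\ba_j,\qquad \bb=n^{-1/2}\|\bQ_j\bx_j\|\Si^{-1/2}\bm\theta_j,\qquad \bw=(\hat\ga-\ga)\circ\ba .
\]
Then $\|\bb\|^2=c_n\delta_j$ and $\cS_j=\bb'\bG_{uu}\bb$. As $\bG_{uu}\succeq\|\bU\|^{-2}\bI$, Lemma \ref{bounds} gives $\delta_j\prec\cS_j\prec\delta_j$. Substituting \eqref{model} into \eqref{T} and expanding,
\begin{align}
\cT_j&=\bigl\|\bG_{uu}^{1/2}\{\bU'(\ba+\bQ\hat\Ga\ba)+\bb\}\bigr\|^2-\ba'\hat\Ga\ba-\|\bQ\hat\Ga\ba\|^2\nonumber\\
&=\cS_j+\ba'\bB\ba+2\bb'\bh(\ba)-\{\ba+2\bg(\ba)\}'\bw+2\bw'\bM\bb-\bw'\bR\bw .\label{expand}
\end{align}
Here $\|\bw\|\prec\|\ba\|_\infty$, $\|\bg(\ba)\|+\|\bM\|\prec1$ and $n^{-1/2}\le\|\ba\|_\infty\le1$. Theorem \ref{limit} now follows from \eqref{iso2}.\qed

\section{Proofs of Theorems \ref{fail}, \ref{clt}, \ref{homog} and \ref{select}}\label{proof2}

\subsection{Preliminary estimates}
Throughout this section we assume (C5) and condition on the labels. The conditional laws satisfy (C3), by Lemma \ref{moments}(b). The same lemma shows that, for non-random $B$,
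\begin{equation}\label{poin}
\|\nabla F(\bU)\|_F\prec B\quad\Longrightarrow\quad F-\E F\prec n^{-1/2}B .
\end{equation}
We apply this to polynomials in $\bU$, $\bG$, $\bG^{(l)}$ and $1/R_{ll}$. To justify this, add $t\bI$ to each Gram matrix before inverting it, let $t\downarrow0$, and use Lemma \ref{bounds} and dominated convergence.

Call a vector or matrix function of $\bU$ \emph{regular} if its differential has operator norm $\Op(1)$, where matrices carry the Frobenius norm. By \eqref{poin}, a regular vector of dimension at most $n$ lies within distance $\Op(1)$ of its mean. By Lemma \ref{bounds}, $\bG$, $\bG^{(l)}$, $\bR$ and $\bM$ are regular.

Let $\E_l$ denote integration over $\bu_l$ alone, and put
\[
\bC_l=\E\bu_l\bu_l',\qquad \gamma_l=\tr(\bC_l\E\bG_{uu}).
\]
The density bound and the Poincar\'e inequality place the eigenvalues of $n\bC_l$ in $[1/(12L_n^2),L_n]$. Hence $\gamma_l$ and $1/\gamma_l$ are both $\Op(1)$. Since $\bG^{(l)}-\bG$ has rank one and $\|\bC_l\|_F\prec n^{-1/2}$, \eqref{poin} gives
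\begin{equation}\label{Eeta}
\E_l\eta_l=\tr\{\bC_l(\bG_{uu}^{(l)}-\E\bG_{uu})\}\prec n^{-1}.
\end{equation}
Also by \eqref{poin}, $\bu_l'\bG_{uu}^{(l)}\bu_l$ is within $\Op(n^{-1/2})$ of its mean. Thus $\ga$ is a non-random profile, and we use it from now on. The matrix $\bB$ and the vector $\bm\chi$ are regular. So is $\bm\eta$, because $\eta_l+\gamma_l=(\bU\bM')_{ll}/R_{ll}$.

Below, $\ba,\bc,\bd,\bv$ are non-random vectors of norm at most one, and $\bar a_l=|a_l|+n^{-1/2}$. The vectors $\bh(\ba)$ and $\bg(\ba)$ are regular. By \eqref{ids} and \eqref{iso2},
\begin{equation}\label{iso3}
\bc'\bB\ba,\quad \bc'\bg(\ba),\quad \bv'\bh(\ba),\quad \bc'\bM\bv,\quad \chi_l\qquad\text{are all }\Op(n^{-1/2}).
\end{equation}
Let $s_l^0=s_l+\pi_l$, which does not depend on $\bu_l$. By \eqref{loo}, \eqref{small} and \eqref{iso3},
\begin{equation}\label{entry}
r_l(\ba),\quad s_l(\ba),\quad s_l^0(\ba),\quad \|\bh(\ba)-\bh^{(l)}(\ba)\|\qquad\text{are all }\Op(\bar a_l).
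\end{equation}
The following lemma takes the place of Gaussian integration by parts.

\begin{lemma}\label{parts}
For each $\ba$ there are non-random $\vartheta_l\ge n^{-3/2}$ with $\|\bm\vartheta\|\prec n^{-1}$ such that the following hold.

{\rm(a)} $\bh(\ba)'\bC_l\bmm_i\prec\vartheta_i$ for all $l$ and $i$.

{\rm(b)} $\bc'\bB\ba=\sum_lc_l\pi_l(\ba)+\Op(n^{-1/2}\|\ba\circ\bc\|+n^{-1})$, and $\E\,\bc'\bB\ba\prec n^{-1}$.

{\rm(c)} $\sum_lc_l\bar R_{ll}s_l^0(\ba)=\bc'\ba+\Op(n^{-1/2})$.

{\rm(d)} Up to an error $\Op\{\vartheta_l\bar c_l\bar d_l+n^{-3/2}(\bar c_l+\bar d_l)\}$,
\[
\E_l[\pi_l(\ba)\,\bc'\bB\bd]=\bar R_{ll}\,\bh^{(l)}(\ba)'\bC_l\bigl\{s_l^0(\bc)\bh^{(l)}(\bd)+s_l^0(\bd)\bh^{(l)}(\bc)\bigr\}.
\]
\end{lemma}

\begin{proof}
We omit the argument $\ba$. Define $\vartheta_i=\max_l|\E\,\bh'\bC_l\bmm_i|+n^{-1}\bar a_i$, and let $l(i)$ attain the maximum. For a non-random unit vector $\bw$, the linear map $\bM\mapsto n\sum_iw_i\bC_{l(i)}\bmm_i$ has norm $\Op(1)$ with respect to the Frobenius norm. Its value is therefore a regular vector. Its mean has norm $\Op(1)$, because $\|\E\bM\|_F\le\sqrt p\,\|\E\bM\|\prec1$ by \eqref{iso3}. Hence the vector itself has norm $\Op(1)$, and $\sum_iw_i\E\,\bh'\bC_{l(i)}\bmm_i\prec n^{-1}$. This proves $\|\bm\vartheta\|\prec n^{-1}$. Part (a) follows from \eqref{poin}.

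Next we show that
\begin{equation}\label{two}
\E_l[\pi_l\eta_l]\prec\vartheta_l,\qquad \E_l[\pi_lR_{ll}]\prec\vartheta_l .
\end{equation}
Define a non-random linear map by $\Upsilon_l(\bA)=\E[(\bu_l'\bA\bu_l)\bu_l]$ for non-random $\bA$. The Poincar\'e inequality gives $\operatorname{Var}(\bu_l'\bA\bu_l)\prec n^{-2}\|\bA\|_F^2$, so $\|\Upsilon_l(\bA)\|\prec n^{-3/2}\|\bA\|_F$ by the Cauchy--Schwarz inequality. Thus $n^{3/2}\Upsilon_l(\bG_{uu}^{(l)})$ is regular, and $\Upsilon_l(\bG_{uu}^{(l)})$ is within $\Op(n^{-3/2})$ of a non-random vector of norm $\Op(n^{-1})$. By \eqref{iso3} and \eqref{entry},
\[
\E_l[\pi_l\,\bu_l'\bG_{uu}^{(l)}\bu_l]=\bh^{(l)\prime}\Upsilon_l(\bG_{uu}^{(l)})\prec n^{-1}\bar a_l .
\]
By \eqref{SM}, part (a), \eqref{lin} and \eqref{entry},
\[
\E_l[\pi_l\,\bz_l'\bG_{zu}^{(l)}\bu_l]=\bh^{(l)\prime}\bC_l\bG_{uz}^{(l)}\bz_l
=\bh^{(l)\prime}\bC_l\bigl(\bmm_l/R_{ll}-\bG_{uu}^{(l)}\bu_l\bigr)\prec\vartheta_l .
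\]
As $\E_l\pi_l=0$, these two estimates bound both $\E_l[\pi_l\eta_l]$ and $\E_l[\pi_l/R_{ll}]$. The identity $R_{ll}=2\bar R_{ll}-\bar R_{ll}^2/R_{ll}+\chi_l^2/R_{ll}$ completes the proof of \eqref{two}.

(b) By \eqref{key}, the remainder is $\sum_lc_l\eta_lr_l$. Its gradient has norm $\Op(\|\bc\circ\br\|+\|\bc\circ\bm\eta\|)=\Op(\|\ba\circ\bc\|+n^{-1/2})$. Moreover $\eta_lr_l=\bar R_{ll}\eta_l(s_l^0-\pi_l)+\Op(n^{-1}\bar a_l)$, so $\E\eta_lr_l\prec\vartheta_l$ by \eqref{Eeta} and \eqref{two}. The mean of the remainder is therefore $\Op(n^{-1})$. Now use \eqref{poin} and $\E\pi_l=0$.

(c) We have $\bar R_{ll}s_l^0=a_l+g_l+\bar R_{ll}\pi_l+\Op(n^{-1/2}\bar a_l)$. Multiply by $c_l$, sum, and apply (b) and \eqref{iso3}.

(d) By \eqref{loo} and \eqref{key}, $\bc'\bB\bd$ is the sum of $-R_{ll}s_l(\bc)s_l(\bd)$ and a term free of $\bu_l$. Further,
\begin{align*}
R_{ll}s_l(\bc)s_l(\bd)={}&R_{ll}s_l^0(\bc)s_l^0(\bd)-\bar R_{ll}\{s_l^0(\bc)\pi_l(\bd)+s_l^0(\bd)\pi_l(\bc)\}\\
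&+\bar R_{ll}\pi_l(\bc)\pi_l(\bd)+\Op\{n^{-1}(\bar c_l+\bar d_l)\}.
\end{align*}
Multiply by $-\pi_l(\ba)$ and apply $\E_l$. The first term is bounded by \eqref{two}, and the second gives the main term. The third gives $-\bar R_{ll}\bh^{(l)}(\ba)'\Upsilon_l\{\bh^{(l)}(\bc)\bh^{(l)}(\bd)'\}$. In view of \eqref{entry}, it remains to prove
\[
\|\Upsilon_l\{\bh(\bc)\bh(\bd)'\}\|\prec n^{-2}.
\]
The component of this vector along a non-random unit vector is $\bh(\bc)'\bA\bh(\bd)$, where $\bA$ is non-random and $\|\bA\|_F\prec n^{-3/2}$. By the singular value decomposition of $\bA$ and \eqref{iso3}, this component is $\Op(n^{-1}\sqrt p\,\|\bA\|_F)=\Op(n^{-2})$. So the mean vector has norm $\Op(n^{-2})$. The gradient of the component has norm $\Op(\|\bA\bh(\bd)\|+\|\bA'\bh(\bc)\|)=\Op(n^{-2})$, again by \eqref{iso3}. Hence each of the $p$ coordinates is within $\Op(n^{-5/2})$ of its mean, and the claim follows.
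\end{proof}

\subsection{Proof of Theorem \ref{clt}}
We first treat $\bB$ and then pass to $\hat\bB$. Define
\begin{equation}\label{Omega}
\Omega_{jm}=2\sum_la_{jl}a_{ml}\kappa_l^{jm},\qquad \kappa_l^{jm}=\E\{\bh(\ba_j)'\bC_l\bh(\ba_m)\}.
\end{equation}
This is a sum of Gram matrices, and $\sigma_j^2\prec n^{-1}$. For $\ba=\ba_j$,
\[
\|\bU\|^2\|\bh(\ba)\|^2\ge\|\bQ\bU\bh(\ba)\|^2=\ba'\bB\ba+\ba'\Ga\ba+\|\bQ\Ga\ba\|^2\ge\min_l\gamma_l-\Op(n^{-1/2}).
\]
Thus $\E\|\bh(\ba_j)\|^2\ge n^{-o(1)}$, and $\sigma_j^2=n^{-1+o(1)}$. By (C4), \eqref{poin} and \eqref{entry},
\begin{equation}\label{kappa}
\bh^{(l)}(\ba_j)'\bC_l\bh^{(l)}(\ba_m)=\kappa_l^{jm}+\Op(n^{-3/2}).
\end{equation}

\emph{Step 1: Gaussian approximation.}
Let $W_j=\sqrt n\,\ba_j'\bB\ba_j$ and $\bW=(W_1,\dots,W_k)'$. For a smooth function $\phi$, let $[\phi]$ be the supremum of the sum of the absolute values of all its partial derivatives of orders one, two and three. We claim that
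\begin{equation}\label{stein}
\E\sum_jW_j\partial_j\phi(\bW)=\E\sum_{j,m}n\Omega_{jm}\partial_{jm}\phi(\bW)+\Op(n^{-1/2}[\phi]).
\end{equation}
By Lemma \ref{parts}(b), $W_j=\sqrt n\sum_la_{jl}\pi_l(\ba_j)+\Op(n^{-1/2})$. By \eqref{loo} and \eqref{entry}, $\|\bW-\E_l\bW\|_\infty\prec n^{-1/2}$. In the $l$th term of the sum, expand $\partial_j\phi$ to first order about $\E_l\bW$ and apply $\E_l$. The constant term vanishes. Then move the argument of the second derivatives back to $\bW$. Since $\sqrt n\,a_{jl}\pi_l(\ba_j)\prec n^{-1/2}$, each of these two steps costs $\Op(n^{-3/2}[\phi])$ for each $l$. Hence the left side of \eqref{stein} equals
\[
\E\sum_{j,m}\partial_{jm}\phi(\bW)\,n\sum_la_{jl}\E_l[\pi_l(\ba_j)\,\ba_m'\bB\ba_m]+\Op(n^{-1/2}[\phi]).
\]
By Lemma \ref{parts}(d) and \eqref{kappa}, the inner sum over $l$ is $2\sum_la_{jl}\kappa_l^{jm}\bar R_{ll}s_l^0(\ba_m)+\Op(n^{-3/2})$. By Lemma \ref{parts}(c), this is $\Omega_{jm}+\Op(n^{-3/2})$. This proves \eqref{stein}.

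Let $\bW_0\sim N_k(\mathbf 0,n\bm\Omega)$ and $\phi_t(\bw)=\E\phi(\sqrt t\,\bw+\sqrt{1-t}\,\bW_0)$. Then $[\phi_t]\le\sqrt t\,[\phi]$, and Gaussian integration by parts gives
\[
\frac{d}{dt}\E\phi_t(\bW)=\frac1{2t}\E\Bigl\{\sum_jW_j\partial_j\phi_t(\bW)-\sum_{j,m}n\Omega_{jm}\partial_{jm}\phi_t(\bW)\Bigr\}.
\]
Integrating over $(0,1)$ gives $\E\phi(\bW)-\E\phi(\bW_0)\prec n^{-1/2}[\phi]$. Apply Lemma \ref{CCK} to $(\bW,-\bW)$ with $\epsilon=n^{-1/8}$ to obtain
\begin{equation}\label{oracle}
\sup_A|\P(\bW\in A)-\P(\bW_0\in A)|\le n^{-1/8+o(1)}.
\end{equation}

\emph{Step 2: the variance formula.}
Let $\|\ba\|_\infty\prec n^{-1/2}$, let $\bm\lambda$ be non-random with $\|\bm\lambda\|\prec n^{-1/2}$, and put $\kappa_l=\E\{\bh(\ba)'\bC_l\bh(\ba)\}$. We claim that
\begin{equation}\label{var}
\sum_i\lambda_i(\bQ\bB\ba)_i^2=\sum_{i,l}\lambda_iQ_{il}^2\kappa_l+\Op(n^{-3/2}).
\end{equation}
The gradient of the left side has norm $\Op(\|\bm\lambda\circ\bQ\bB\ba\|)=\Op(n^{-1})$, so by \eqref{poin} it suffices to compute its mean. Let $\bq_i=\bQ\io_i$. By Lemma \ref{parts}(b),
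\[
\E(\bq_i'\bB\ba)^2=\sum_lQ_{il}\E[\pi_l(\ba)\,\bq_i'\bB\ba]+\Op(n^{-3/2}).
\]
Apply Lemma \ref{parts}(d) with $\bc=\bq_i$ and $\bd=\ba$. The errors, weighted by $|Q_{il}|$, sum to $\Op(n^{-3/2})$. The terms containing $s_l^0(\bq_i)$ sum to $\sum_lQ_{il}^2\kappa_l+\Op(n^{-3/2})$, by Lemma \ref{parts}(c) and the analogue of \eqref{kappa} for $\ba$. These errors are acceptable because $\sum_i|\lambda_i|\prec1$. By linearity of $\bh^{(l)}$, the remaining terms, weighted by $\lambda_i$ and summed over $i$, give
\[
\sum_l\bar R_{ll}s_l^0(\ba)\,\bh^{(l)}(\ba)'\bC_l\,\bh^{(l)}\bigl(\bQ(\bm\lambda\circ\bq_l)\bigr)
\prec n^{-3/2}\sum_l\|\bm\lambda\circ\bq_l\|\le n^{-1}\|\bm\lambda\| .
\]
This proves \eqref{var}.

\emph{Step 3: linearization of $\hat\ga$.}
Let $\bJ=\bar\bR\circ\bar\bR$ and $\bm\psi=-\bJ^{-1}\bm\chi$. By \eqref{hess}, $\|\bJ^{-1}\|\prec1$, so $\bm\psi$ is regular. Lemma \ref{parts}(b) gives $\E\chi_i\prec n^{-1}$, so $\|\E\bm\psi\|\prec n^{-1/2}$. Hence
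\begin{equation}\label{psi}
\bc'\bm\psi\prec n^{-1/2},\qquad \|\bm\psi\|_\infty\prec n^{-1/2}.
\end{equation}
Since $\min_l\gamma_l\ge n^{-o(1)}$, the point $\ga+\bm\psi$ lies in $[0,\infty)^n$ outside an event whose probability is smaller than every power of $1/n$. When it does, the second-order resolvent expansion of $\bar\bR$ shows that each coordinate of $\nabla f(\ga+\bm\psi)$ is within $\|\bm\psi\|_\infty^2$ of that of $\bm\chi+\bJ\bm\psi=\mathbf 0$. We apply Lemma \ref{stable} there, and use $\|\hat\ga-\ga-\bm\psi\|\prec1$ on the exceptional event. This gives
\begin{equation}\label{newton}
\|\hat\ga-\ga-\bm\psi\|\prec n^{-1/2},\qquad \|\hat\ga-\ga\|_\infty\prec n^{-1/2}.
\end{equation}

\emph{Step 4: the effect of $\hat\ga$ on $\cT_j$.}
Use the notation of \eqref{expand}, with $\bg=\bg(\ba)$. By \eqref{newton} and (C4), $\|\bw\|\prec n^{-1/2}$ and $\|\bw-\ba\circ\bm\psi\|\prec n^{-1}$. By \eqref{psi}, $\ba'(\ba\circ\bm\psi)\prec n^{-1/2}\|\ba\circ\ba\|\prec n^{-1}$. The delicate term is $\bg'(\ba\circ\bm\psi)$, for which the Cauchy--Schwarz inequality gives only $\Op(n^{-1/2})$. We show that it is $\Op(n^{-1})$.

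Its gradient has norm $\Op(\|\ba\circ\bm\psi\|+\|\ba\circ\bg\|)=\Op(n^{-1/2})$, so again only the mean matters. Put $\bA=\bar\bR\diag(\ba)\bJ^{-1}$, so that $\|\bA\|\prec n^{-1/2}$. By \eqref{ids}, \eqref{key}, \eqref{small} and \eqref{chi},
\[
\bg'(\ba\circ\bm\psi)=(\bB\ba)'\bA\bm\chi=-\sum_{l,i}A_{li}\,\pi_l(\ba)\,\bm\rho_i'\bB\bm\rho_i+\Op(n^{-1}).
\]
By \eqref{loo} and \eqref{ids}, $\bh^{(l)}(\bm\rho_i)=\bmm_i-s_l(\bm\rho_i)\bmm_l$. Parts (d) and (a) of Lemma \ref{parts}, with \eqref{entry}, therefore give
\[
\E[\pi_l(\ba)\,\bm\rho_i'\bB\bm\rho_i]\prec(|\bar R_{li}|+n^{-1/2})(\vartheta_i+\vartheta_l).
\]
The matrix with entries $|A_{li}|(|\bar R_{li}|+n^{-1/2})$ has row and column sums at most $2\|\bA\|$. So the mean is $\Op(\|\bA\|\sum_l\vartheta_l)=\Op(n^{-1})$, as required. Now \eqref{expand} yields
\begin{equation}\label{final}
\cT_j=\cS_j+\ba_j'\bB\ba_j+\Op\bigl(n^{-1}+\sqrt{\delta_j/n}\bigr).
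\end{equation}
By \eqref{poin}, $\cS_j-\mu_j\prec n^{-1/2}\delta_j$. Hence $\sqrt n(\cT_j-\mu_j)=W_j+\Op(n^{-1/8})$ for $j\in\mathbf j_0$. The Gaussian approximation follows from \eqref{oracle} and Lemma \ref{CCK}(b).

\emph{Step 5: the effect of $\hat\ga$ on $\hat\sigma_j^2$.}
With $\hat\bD=\bI+\hat\Ga$, direct substitution gives $\bQ\hat\bB\ba=\bQ\hat\bD(-\bg-\bR\bw+\bM\bb)$. By \eqref{ids},
\[
\bQ\hat\bB\ba-\bQ\bB\ba=-\bQ\{(\hat\ga-\ga)\circ\bg+\hat\bD\bR\bw\}+\bQ\hat\bD\bM\bb .
\]
By \eqref{iso3} and \eqref{newton}, the first term has Euclidean norm $\Op(n^{-1/2})$, and the second has maximum norm $\Op(\sqrt{\delta_j/n})$. Also $\|\bQ\bB\ba\|_\infty\prec n^{-1/2}$. Take $\bm\lambda=(\bQ\circ\bQ)^{-1}(\ba\circ\ba)$, for which $\|\bm\lambda\|\prec n^{-1/2}$ by (C2) and (C4). Then
\[
\sum_i\lambda_i\{(\bQ\hat\bB\ba)_i^2-(\bQ\bB\ba)_i^2\}\prec n^{-3/2}+n^{-1}\bigl(\sqrt{\delta_j}+\delta_j\bigr).
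\]
For this $\bm\lambda$, the main term of \eqref{var} is $\sum_la_l^2\kappa_l=\sigma_j^2/2$. This proves \eqref{varest}.\qed

\subsection{Proof of Theorem \ref{select}}
For $j\notin\mathbf j_0$, both $\cT_j-\cS_j$ and $z\hat\sigma_j$ are $\Op\{n^{-1/2}(1+\sqrt{\delta_j})\}$, which is $\Op(n^{-1/4}\delta_j)$. Since $\delta_j\prec\cS_j$, all these variables are selected with probability tending to one. Likewise $\mu_j\ge n^{-o(1)}\delta_j$, so $N_j>z\sigma_j$ for all of them with probability tending to one.

For $j\in\mathbf j_0$, \eqref{varest} gives $z(\hat\sigma_j-\sigma_j)\prec n^{-5/8}$. By Theorem \ref{clt} and Lemma \ref{CCK}(b), we may therefore replace $(\cT_j,\hat\sigma_j)$ by $(N_j,\sigma_j)$ in the events $\{\hat{\mathbf j}(z)=\mathbf j_*\}$ and $\{\hat{\mathbf j}(z)\subset\mathbf j_*\}$, at a cost $o(1)$. In the Gaussian model, a false inclusion has probability at most $k\{1-\Phi(z)\}$, and a false exclusion has probability at most $\sum_{j\in\mathbf j_*}\Phi(z-\mu_j/\sigma_j)$. Parts (a) and (b) follow.\qed

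\subsection{Proof of Theorem \ref{homog}}
Here $\bC_l=\bI/n$, so $\Ga=\gamma\bI$ and $\bar\bR=\bQ/(1+\gamma)$. Since
\[
n-k-p-\frac{n-k}{1+\gamma}=\sum_i\E\chi_i\prec1,
\]
we have $\gamma=c_n/(1-\alpha_n-c_n)+\Op(n^{-1})$. Also $\cK_j=\gamma+\ba_j'\bB\ba_j+2\bb'\bh(\ba_j)+\cS_j$. The first assertion follows from \eqref{final} and \eqref{iso3}.

Let $\ba=(\ba_j\pm\ba_m)/2$. Then $\bQ\bB\ba=(1+\gamma)\bQ\bU\bh(\ba)$ and $\|\bQ\bU\bh(\ba)\|^2=\gamma\|\ba\|^2+\ba'\bB\ba$. Taking $\lambda_i=1/n$ in \eqref{var}, we get
\[
(1-\alpha_n)\E\|\bh(\ba)\|^2=\gamma(1+\gamma)^2\|\ba\|^2+\Op(n^{-1/2}).
\]
Polarization and \eqref{Omega} give the formula for $\Omega_{jm}$.

Consequently \eqref{stein} and \eqref{oracle} remain true when $n\bm\Omega$ is replaced by its leading term, which is a covariance matrix free of the error law. Let $\cK_j^0=\ba_j'\bU\bG_{uu}\bU'\ba_j=\gamma+n^{-1/2}W_j$. By \eqref{oracle} and Lemma \ref{CCK}(b), the distribution function of $\max_j\cK_j^0$ is uniformly within $n^{-1/8+o(1)}$ of the one under normal errors, and the latter is continuous. Since $\cK_j=\cK_j^0$ for spurious $j$, the last assertion follows.\qed

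\subsection{Proof of Theorem \ref{fail}}
Let $n=6m$. Let $\bF$ be the $m\times m$ discrete cosine matrix, which is orthogonal, has a constant first column, and satisfies $F_{bj}^2\le2/m$. Take
\[
\bX=\begin{pmatrix}\mathbf 1_{3m}/\sqrt{3m}&\mathbf O\\ \mathbf 0&\bF\otimes\mathbf 1_3/\sqrt3\end{pmatrix}.
\]
Then $\ba_j=\bx_j$, $\alpha=1/6$ and all leverages are at most $1/3$. So (C1)--(C5) hold.

Let $\tau_i^2\in\{1,4\}$ be the labels. Then $\gamma_i=\tau_i^2t$, where $t$ is the conditional mean of $\tr(\bE'\bQ\bE)^{-1}$. Given the labels, $\bE'\bQ\bE$ lies between a $W_p(n-k,\bI)$ matrix and four times that matrix. Hence $t$ stays in a compact subset of $(0,\infty)$, and $\|\bG_{uu}\|\le C$ with probability tending to one.

For $\ba=\ba_j$, the vector $\bc=\ba-\bar\bR\Ga\ba$ has bounded norm and satisfies $(\bI+\bQ\Ga)\bc=\ba$. Thus $\bc'\bB\bc=\cK_j^0-\bc'\Ga\ba$. By \eqref{iso3} and the identity $\bD-\bD\bar\bR\bD=\bX(\bX'\bD^{-1}\bX)^{-1}\bX'$,
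\[
1+\cK_j^0=\ba'(\bD-\bD\bar\bR\bD)\ba+\Op(n^{-1/2})=[(\bX'\bD^{-1}\bX)^{-1}]_{jj}+\Op(n^{-1/2}).
\]
Put $\omega_i=1/(1+\tau_i^2t)$. For $j=1$, the main term is the reciprocal of the average of $\omega_1,\dots,\omega_{3m}$. For $j\ge2$, it is $\sum_bF_{b,j-1}^2/\bar\omega_b$, where $\bar\omega_b$ is the average over the $b$th triple in the second half of the sample. By Hoeffding's inequality, the $F_{b,j-1}^2$-weighted frequency of each of the eight label patterns of a triple tends to $1/8$, uniformly in $j$. Therefore
\[
1+\cK_1^0=\frac1{\E\omega_1}+o_p(1),\qquad
1+\min_{j\ge2}\cK_j^0=\E\frac{3}{\omega_1+\omega_2+\omega_3}+o_p(1),
\]
where the expectations are over i.i.d.\ labels with $t$ held fixed. By the strict Jensen inequality and continuity in $t$, the second main term exceeds the first by at least a positive constant. Finally, with probability tending to one, $\sqrt{\cK_1}\le\sqrt{\cK_1^0}+\sqrt{C\delta}$, while $\cK_j=\cK_j^0$ for $j\ge2$. Any sufficiently small $\delta$ gives the result.\qed

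\appendix
\section{Designs and auxiliary results}

\subsection{Proof of Proposition \ref{design}}
(a) Each $\ba_j$ is uniform on the sphere, which gives (C4). The projection $\bQ$ is uniformly distributed. By Lemma \ref{haar}, almost surely all entries of $\bQ-(1-\alpha_n)\bI$ are at most $n^{-1/3}$ in absolute value for large $n$. Define $A_{il}=\min(Q_{il}^2,n^{-2/3})$ for $i\ne l$, and $A_{ii}=0$. Then eventually $\bQ\circ\bQ=\diag(Q_{ii}^2)+\bA$.

For a unit vector $\bv$, the function $\bv'\bA\bv$ is $2n^{-1/3}$-Lipschitz in $\bQ$. It therefore deviates from its mean by more than $n^{-1/6}$ with probability at most $2\exp(-n^{4/3}/C)$. A $1/4$-net of size $9^n$ shows that $\|\bA-\E\bA\|\to0$ almost surely. By exchangeability, $\E\bA=a(\mathbf 1\mathbf 1'-\bI)$ with $0\le a\le n^{-2/3}$. Hence $\lambda_{\min}(\bQ\circ\bQ)\ge(1-\alpha)^2-o(1)$.

(b) We compare two models. In the first, $\bm\theta_j=\mathbf 0$ and $\tau_i^2=1+\Lambda_{ii}/4$. In the second, $\tau_i=1$ and $\bm\theta_j\sim N_p\{\mathbf 0,\bI/(4\bx_j'\bQ_j\bx_j)\}$, so that $\delta_j\to1/4$ in probability. In both, the columns of $\bQ_j\bY$ are i.i.d.\ $N_n(\mathbf 0,\bQ_j+\ba_j\ba_j'/4)$. Give all other coefficients independent $N(0,s^2)$ priors, and let $s\to\infty$ with $n$ fixed. The contribution of these coefficients lies in the range of $\bI-\bQ_j$, and its law there becomes invariant under fixed translations, in total variation. So the total variation distance between the two laws of $\bY$ tends to zero, while $\delta_i\to\infty$ in probability for $i\ne j$. The two models have different true sets, and the lower bound follows.

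For $\bX=(\bI_k,\mathbf O)'$, take $\bm\Lambda=\io_j\io_j'$. For the second example let $n=3m$ and $\bX=\bF\otimes\mathbf H$, where $\mathbf H$ has columns $(1,-1,0)'/\sqrt2$ and $(1,1,-2)'/\sqrt6$. Then (C4) holds and $P_{ii}=2/3$. The range of $\bQ_1$ is spanned by $\bx_1$ and the indicators of the triples. With $\bm\Lambda=\bI_m\otimes\diag(1,1,-2)$, we have $\bm\Lambda\bx_1=\bx_1$ and $\bQ\bm\Lambda\bQ=\mathbf O$. Hence $\bQ_1\bm\Lambda\bQ_1=\ba_1\ba_1'$.\qed

\subsection{Some useful lemmas}

\begin{lemma}\label{moments}
Let $\bu_1,\dots,\bu_n\in\R^p$ be independent, let $F$ be an integrable real function of them, and let $q\ge2$.

{\rm(a) (\cite{BBLM})} If $F_i$ is obtained by replacing $\bu_i$ with an independent copy, then $\E|F-\E F|^q\le C_q\E\{\sum_i(F-F_i)^2\}^{q/2}$.

{\rm(b) (tensorization and \cite{Mi})} If every $\bu_i$ has Poincar\'e constant at most $K$ and $F$ is smooth, then $\E|F-\E F|^q\le C_qK^{q/2}\E\|\nabla F\|_F^q$.

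{\rm(c) (\cite[Theorem A.1]{CGT})} $\E\|\sum_i\bu_i\bu_i'\|^q\le C_q\{\|\sum_i\E\bu_i\bu_i'\|^q+\log^q(2p)\,\E\max_i\|\bu_i\|^{2q}\}$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 1.1]{RV}}]\label{RV}
If a random vector has independent coordinates with densities bounded by $K$, then its orthogonal projection onto an $m$-dimensional subspace has a density bounded by $(CK)^m$.
\end{lemma}

\begin{lemma}[\cite{CCK13,CCK17}]\label{CCK}
Let $\bt\in\R^d$ and $0<\epsilon\le1$. Inequalities between vectors are coordinatewise.

{\rm(a)} There is a smooth $\phi$ with $\mathbf 1\{\bw\le\bt\}\le\phi(\bw)\le\mathbf 1\{\bw\le\bt+\epsilon\mathbf 1\}$ and $[\phi]\le C\epsilon^{-3}\log^2(2d)$.

{\rm(b) (Nazarov's inequality)} If $\bW_0$ is Gaussian with all variances at least $\sigma^2$, then $\P(\bW_0\le\bt+\epsilon\mathbf 1)-\P(\bW_0\le\bt)\le C\epsilon\sigma^{-1}\sqrt{\log(2d)}$.
\end{lemma}

\begin{lemma}[{\cite[Chapter 5]{Me}}]\label{haar}
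If $\bQ$ is a uniformly distributed projection of given rank in $\R^n$, and $F$ is $1$-Lipschitz for the Frobenius norm, then $\P\{|F(\bQ)-\E F(\bQ)|>t\}\le2\exp(-nt^2/C)$.
\end{lemma}

\end{document}
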